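# ThetaSum: Decentralized Learning with Optimal Privacy Noise via the Lovász Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private decentralized learning usually lets every node perturb its own gradient, so the aggregate carries the sum of $n$ noise variances. A trusted server would add only the largest of them. We determine how much noise is necessary between these extremes. Take any time-varying directed network, any family of passive coalitions and eavesdroppers, and any personalized privacy budgets. Let $H$ be the intersection graph of the groups of nodes that can communicate unseen by some observer. Without pre-shared keys or computational assumptions, the optimal error per coordinate of an aggregated gradient is the weighted Lovász number of $H$, with an asymptotically exact constant. The lower bound allows arbitrary interaction. The matching protocol, ThetaSum, generates a Gaussian Markov random field by rejection sampling, and can improve on every additive Gaussian scheme by a polynomial factor. As consequences, we determine the error of private aggregation on trust graphs up to a logarithmic factor, and obtain learning rates that are optimal for strongly convex losses. The result is information-theoretic: the data-independent setup may need exponential communication.

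## I. Introduction

Edge devices that train a common model often communicate over links that are directed and change with time. Stochastic gradient push [1] was designed for such networks. Its messages can reveal training records, so private variants add Gaussian noise to each local gradient [2]–[4].

Much effort has gone into reducing the effect of this noise. ADP-VRSGP, by Wu, Liu, Wang, Yang and Yu [3], gives each node its own budget, couples a decaying noise level to the learning rate, and fuses past gradients. These devices redistribute noise over iterations. They leave its dependence on the nodes unchanged: if node $i$ needs variance $w_i$, the noise term is proportional to $\sum_i w_i$. A trusted server would pay $\max_i w_i$, which can be $n$ times smaller.

An actual observer may control only some nodes and hear only some links. This leads to the question studied here: *for a given network, given observers and given budgets, how much noise must the aggregate contain?*

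Existing answers are one-sided. Nodes can divide the noise among themselves and conceal their shares with canceling masks, which gives a fractional covering problem. Groups of nodes that are isolated from one another must each contribute noise, which gives a packing lower bound. The two quantities can differ polynomially, even in the trust-graph model of [5].

In general, neither is the answer. Consider five nodes on a directed ring, where any three consecutive nodes may collude and each node needs variance $1$. The packing bound is $2$ and the best additive scheme has variance $5/2$. We show that the optimum is $\sqrt5$.

The main contributions are as follows.

1. We construct ThetaSum, whose error per coordinate is arbitrarily close to the weighted Lovász number $\vartheta(H,w)$ of an explicit graph (Theorem 1).
2. We prove a matching lower bound. It holds for all protocols when the local datasets are large, and for all unbiased protocols at every dataset size (Theorem 2).
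3. We replace $\sum_i w_i$ by $\vartheta(H,w)$ in private learning rates (Theorem 3). We also show that both bounds of [5] can be polynomially far from the optimum under $(\epsilon,\delta)$-privacy (Corollary 2).

Section II reviews related work and Section III sets up the problem. Section IV presents the algorithm, Section V states its guarantees, and Section VI compares it with existing methods. Section VII concludes. The longer proofs are in the Appendix.

## II. Related Work

**Private decentralized learning.** The methods in [2]–[4] support time-varying directed networks and add noise at every node. Muffliato [6] exploits the limited view of a curious node, while GOPA [7] and Decor [8] use Gaussian masks that cancel across links. In these methods, the noise remaining in the aggregate is a sum of terms generated by individual nodes. Proposition 1 gives a limit for such schemes.

**Secure computation and trust models.** Distributed noise generation goes back to [9]. General secure computation against passive coalitions is possible exactly when no two coalitions cover all parties [10]. Masked modular summation does not need this condition [11]. Our key agreement step follows the idea of private communication over partial broadcast channels [12].

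Lower bounds for distributed differential privacy (DP) appear in [13], [14], and we use the standard conditional independence property behind them. The closest work is that of Ghazi, Kumar, Manurangsi and Wang [5]. For pure DP on a trust graph, they bound the aggregation error above by the fractional domination number and below by the packing number.

**Tools from elsewhere.** The number $\vartheta$ is due to Lovász [15], with weights introduced in [16]. Our single-node bound adapts the fingerprinting argument with Beta priors [17]. The non-convex optimizer is the known private form of SPIDER [18]–[20]. The new ingredients are the rejection-sampled noise and the orthogonality argument that shows it is optimal.

**Table I. Summary of notation**

| Notation | Description |
|---|---|
| $n,\ d,\ m_i$ | Number of nodes, dimension, and number of records at node $i$ |
| $G,\ g_i,\ S$ | Norm bound, local average, and sum $\sum_i g_i$ |
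| $o,\ C_o$ | An observer and the nodes it controls |
| $\rho_{o,i},\ \beta$ | Privacy budget of node $i$ against $o$, and privacy slack |
| $a=(o,A),\ w_a$ | A hidden set and its weight |
| $H$ | Intersection graph of the hidden sets |
| $Q,\ \sigma$ | Precision matrix and scale vector of the noise |

## III. Preliminary and Problem Formulation

**Communication topology.** The nodes $V=\{1,\dots,n\}$ communicate over a fixed sequence of directed graphs $\mathcal G^1,\mathcal G^2,\dots$. In each round, the out-neighbors of a node are divided into prescribed groups, and the node sends one message to each group. We call this a *transmission*. Its *participants* are the sender and the receivers. A single group models local broadcast, and singleton groups model point-to-point links.

A protocol runs for a fixed finite number of rounds, after which a designated node announces the output. Nodes have independent private coins and share no secrets in advance. Local computation is unrestricted, and messages may be real numbers or infinite bit strings.

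**Observers.** There is a finite family of observers. Observer $o$ controls a set $C_o$ of nodes, which follow the protocol. It also taps a set of transmissions, including all those with a participant in $C_o$. Its *view* consists of the data and coins of $C_o$, the tapped messages, and the output.

**Aggregation problem.** Node $i$ holds a dataset $D_i$ of vectors $z_{i1},\dots,z_{im_i}\in\mathbb R^d$ of norm at most $G$, such as clipped gradients. Put

$$g_i=\frac1{m_i}\sum_j z_{ij},\qquad S_A=\sum_{i\in A}g_i,\qquad S=S_V .$$

A protocol with output $\hat S$ has error $\mathrm{err}=\sup_D\mathbb E\|\hat S-S\|^2$. Two inputs are *$i$-adjacent* if one is obtained from the other by replacing one record of node $i$ with the zero vector.

**Definition 1** (approximate zero-concentrated DP [21]). Two laws $P_0,P_1$ are *$(\rho,\beta)$-close* if there are probability measures $P_0',P_1'$ such that:

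- $P_s\ge(1-\beta)P_s'$ for $s=0,1$;
- the Rényi divergences of order $\alpha$ between $P_0'$ and $P_1'$ are at most $\alpha\rho$, in both directions and for all $\alpha\ge1$.

Fix budgets $\rho_{o,i}\in(0,\infty]$ for $i\notin C_o$. A protocol is *private with slack $\beta$* if the views of $o$ on $i$-adjacent inputs are $(\rho_{o,i},\beta)$-close whenever $\rho_{o,i}<\infty$.

We use the following facts from [21]. Closeness survives post-processing, and both parameters add under adaptive composition. Further, $(\epsilon,\delta)$-DP implies $(\epsilon^2/2,\delta)$-closeness, and $(\rho,\beta)$-closeness implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\,\delta+\beta)$-DP.

**Definition 2** (hidden sets). For an observer $o$, join two nodes of $V\setminus C_o$ if they participate in a common transmission that $o$ does not tap. Each connected component $A$ gives a *hidden set* $a=(o,A)$, with weight

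$$w_a=\max_{i\in A}\frac{G^2}{2m_i^2\rho_{o,i}} .$$

Hidden sets of weight zero are discarded, and we assume that at least one remains. The graph $H$ has the hidden sets as vertices. Distinct vertices $(o,A)$ and $(o',B)$ are adjacent when $A\cap B\neq\emptyset$.

The weight $w_a$ is the variance that the Gaussian mechanism needs to protect every node of $A$ from $o$.

**Definition 3** (weighted Lovász number [15], [16]). The number $\vartheta(H,w)$ is the minimum of $\|c\|^2$ over vectors $c$ and unit vectors $(u_a)$ in a real Hilbert space such that

$$\langle c,u_a\rangle\ge\sqrt{w_a}\ \text{ for all }a,\qquad \langle u_a,u_b\rangle=0\ \text{ for distinct non-adjacent }a,b. \tag{1}$$

This is a semidefinite program. Its value is monotone in $w$ and homogeneous of degree one.

**Decentralized learning problem.** For general records $z_{ij}$, the nodes minimize

$$f(x)=\psi(x)+\frac1n\sum_{i=1}^n\frac1{m_i}\sum_{j=1}^{m_i}\ell(x;z_{ij}),$$

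where $\psi$ is a public regularizer. Here adjacency replaces a record by a null record, whose loss is zero.

## IV. The ThetaSum Algorithm

ThetaSum has two modules. The first gives every hidden set a key that its observer does not know. The second turns these independent keys into correlated noise. To *publish* a value means to flood it to all nodes, and we assume that every observer sees all published values.

### A. Key Agreement

Let $T_0$ be a round by which all components in Definition 2 have formed. It is finite because there are finitely many nodes and observers. For $a=(o,A)$, let $\mathcal E_a$ be the set of transmissions inside $A$, up to round $T_0$, that $o$ does not tap.

> **Algorithm 1: Key agreement**
>
> 1. Every transmission $e$ up to round $T_0$ carries an independent uniform infinite bit string $p_{e,o}$ for each observer $o$. We call these strings pads.
> 2. For each $a=(o,A)$ and all $e,e'\in\mathcal E_a$ with a common participant, that participant publishes $p_{e,o}\oplus p_{e',o}$.
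> 3. The key $K_a$ is $p_{e,o}$ for the first $e\in\mathcal E_a$. If $A$ is a single node, that node draws $K_a$ itself.

We say that $K_a$ and the pads $(p_{e,o})_{e\in\mathcal E_a}$ *belong to* $a$.

**Lemma 1.** *Every node of $A$ can compute $K_a$. This key is uniform, and is independent of the collection of all published strings and all pads and keys that do not belong to $a$.*

*Proof.* Any two transmissions in $\mathcal E_a$ are linked by a chain in which consecutive members share a participant. A node that knows one pad of $a$ therefore obtains all of them from the published strings.

No pad belongs to two hidden sets. XORing the key and pads of $a$ with a fixed string preserves the joint law and leaves the stated collection unchanged. Hence $K_a$ is uniform conditionally on that collection. ∎

### B. Rejection-Sampled Noise

The parameters of the noise come from a solution of (1).

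**Lemma 2.** *For every $\xi>0$, there are a vector $\sigma$ and a positive definite matrix $Q$ such that $\sigma_a\ge\sqrt{w_a}$, $Q_{aa}=1$, $Q_{ab}=0$ for distinct non-adjacent $a,b$, and*

$$\sigma^\top Q^{-1}\sigma\le(1+\xi)\,\vartheta(H,w).$$

*Proof.* Take an optimal solution of (1). Let $\sigma_a=\langle c,u_a\rangle$, let $\Gamma$ be the Gram matrix of the $u_a$, and put $Q=(\Gamma+\xi I)/(1+\xi)$. By Cauchy–Schwarz, every vector $y$ satisfies

$$(\sigma^\top y)^2\le\vartheta\, y^\top\Gamma y\le(1+\xi)\,\vartheta\, y^\top Qy .$$

Now take $y=Q^{-1}\sigma$. ∎

Fix a truncation level $R$ and a modulus $M>2(nG+R\sum_a\sigma_a)$. Choose a leader in each hidden set. Every random quantity read from a key uses fresh bits of that key.

> **Algorithm 2: ThetaSum**
>
> *Setup, independent of the data.*
>
> 1. For each of the $d$ coordinates, run an infinite sequence of independent trials in parallel. In one trial:
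>    - each hidden set $a$ reads from $K_a$ a standard normal variable $k_a$ conditioned on $[-R,R]$;
>    - for each edge $ab$ of $H$, a fixed node lying in both sets uses a private coin to publish a verdict, which is "accept" with probability $\exp(-Q_{ab}k_ak_b-|Q_{ab}|R^2)$.
> 2. For each coordinate, retain the first trial in which every verdict is "accept". This defines vectors $\mathbf k_a\in\mathbb R^d$.
> 3. Each $a=(o,A)$ reads from $K_a$ masks $(\pi_{a,i})_{i\in A}$ in $(\mathbb R/M\mathbb Z)^d$, uniform subject to having sum zero.
>
> *Aggregation.*
>
> 4. Node $i$ publishes
> $$y_i=g_i+\sum_{a\text{ led by }i}\sigma_a\mathbf k_a+\sum_{a=(o,A):\,i\in A}\pi_{a,i}\pmod M .$$
> 5. The output $\hat S$ is the representative of $\sum_i y_i$ in $[-M/2,M/2)^d$.

The masks cancel and the sum does not wrap around, so

$$\hat S=S+\sum_a\sigma_a\mathbf k_a. \tag{2}$$

### C. Impact Analysis of the Rejection Step

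For a hidden set $a$, let $W_a$ consist of:

- all pads and keys that do not belong to $a$;
- all strings published in Algorithm 1, and all verdicts;
- the coins used for verdicts on edges that do not contain $a$.

This includes everything that the observer of $a$ sees during the setup. In particular, the coins for edges containing $a$ are held by nodes of $A$ and are never sent.

**Lemma 3.**

*(i) The retained trials are independent across coordinates. Each has law $\mathcal N(0,Q^{-1})$ conditioned on $[-R,R]^{|H|}$.*

*(ii) Given $W_a$, the vector $\mathbf k_a$ has law $\mathcal N(\nu_a,I_d)$ conditioned on $[-R,R]^d$, where $\nu_a=-\sum_{b\ne a}Q_{ab}\mathbf k_b$. The masks of $a$ are independent of $(W_a,\mathbf k_a)$.*

*Proof.* The proposal density times the probability that all verdicts accept is proportional to

$$\exp\Big(-\tfrac12\sum_ak_a^2-\sum_{\text{edges }ab}Q_{ab}k_ak_b\Big)=\exp\big(-\tfrac12k^\top Qk\big)$$

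on the cube. The equality uses that $Q$ vanishes on non-edges. This proves (i).

For (ii), first condition on all of $W_a$ except the verdicts on edges containing $a$. By Lemma 1, the proposals and masks of $a$ keep their original independent laws. The remaining verdicts have a likelihood that factors over trials and does not involve the masks. Together, all verdicts determine which trials are retained. In a retained trial, Bayes' rule gives $k_a$ a density proportional to $\exp(-k_a^2/2-k_a\sum_{b\neq a}Q_{ab}k_b)$ on $[-R,R]$. ∎

Apart from truncation, each observer thus faces noise of variance $\sigma_a^2\ge w_a$, while the total variance is $\sigma^\top Q^{-1}\sigma$. Two variables can be coupled whenever some node knows both. This is why the zero pattern of $Q$ is the orthogonality pattern in (1).

**Remark 1** (cost). Step 4 publishes one vector per node. The setup is expensive: we only bound the expected number of trials until acceptance by $\exp(|H|^2R^2)$ per coordinate. We make no claim of efficiency for large $H$.

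## V. Theoretical Analysis

**Assumption 1.** There is an integer $J$ such that, for each $l\ge0$, the union of $\mathcal G^{lJ+1},\dots,\mathcal G^{(l+1)J}$ is strongly connected.

Under this assumption, publishing takes at most $nJ$ rounds. The lower bounds do not use it.

**Theorem 1** (achievability). *Under Assumption 1, for all $\xi,\beta\in(0,1)$ and all sufficiently large $R$, ThetaSum is private with slack $\beta$ and*

$$\mathrm{err}\le(1+2\xi)\,d\,\vartheta(H,w).$$

*The noise $\hat S-S$ has mean zero and is independent of the data.*

*Proof.* See Appendix A. ∎

**Theorem 2** (optimality). *Consider any protocol that is private with slack $\beta$. It may know the whole graph sequence in advance.*

*(a) Let $0<\lambda\le1/8$. Suppose that every finite budget $\rho=\rho_{o,i}$ satisfies*

$$\frac{d}{2m_i^2\rho}\le\lambda^3,\qquad \rho\le\frac{\lambda d}{4},\qquad \beta\le\frac{\lambda\rho}{2d}. \tag{3}$$

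*Then*

$$\mathrm{err}\ge(1-7\lambda)\,d\,\vartheta(H,w).$$

*(b) Suppose that $\mathbb E\hat S=S$ on every input, and let $\bar\rho$ be the largest finite budget. Then, for all $d$ and all $m_i\ge1$,*

$$\mathrm{err}\ge\Big(\frac{2\bar\rho}{e^{2\bar\rho}-1}-o(1)\Big)\,d\,\vartheta(H,w)\qquad\text{as }\beta\to0,$$

*where the $o(1)$ term does not depend on the protocol.*

*Proof.* See Appendix B. ∎

The first condition in (3) says that each node could privately release its own average with error small compared with $G$. The two theorems match, including the constant, as $\lambda\to0$ in (a) or as $\bar\rho\to0$ in (b).

**Corollary 1.** *If all weights equal $w_0$, then $\vartheta(H,w)$ equals the trusted-server variance $w_0$ when every two hidden sets intersect. Otherwise it is at least $2w_0$.*

*Proof.* If $H$ is complete, take all $u_a$ equal in (1). Otherwise apply Bessel's inequality to two orthogonal vectors $u_a,u_b$. ∎

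**Remark 2** (unknown topology). For any horizon $T_0$, define $H$ and $w$ using only the transmissions up to $T_0$. The proof of Theorem 2 then applies to every $T_0$-round protocol. ThetaSum attains the same value without knowing the graphs in advance, provided the tapped transmissions are a known function of the topology. After round $T_0$, the nodes publish which transmissions they received and compute $H$. All later messages are public, and the protocol ends by round $T_0+4nJ$.

We now turn to learning. Put

$$\gamma^2=\frac{d\,\vartheta(H,w)}{n^2}.$$

**Assumption 2.** Every loss $\ell(\cdot\,;z)$ is differentiable and $G$-Lipschitz.

**Theorem 3** (learning). *Let Assumptions 1 and 2 hold, and fix any slack $\beta\in(0,1)$.*

*(a) Suppose that $\psi$ and all losses are $L$-smooth, and that $f(x^0)-\inf f\le F_0$ with $F_0>0$. Then a private protocol outputs $\hat x$ with*

$$\mathbb E\|\nabla f(\hat x)\|\le7\Big[\Big(\frac{LF_0}{G}\Big)^{1/3}\gamma^{2/3}+\gamma\Big].$$

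*(b) Suppose that the losses are convex, and that $\psi$ is $\mu$-strongly convex with $\|\nabla\psi\|\le G$ on a closed convex domain. Then a private protocol has expected excess loss at most $3\gamma^2/\mu$ on that domain. Under (3), every private protocol has worst-case expected excess loss at least $(1-7\lambda)\gamma^2/(2\mu)$ over this class.*

*Proof.* See Appendix C. ∎

**Remark 3.** The exponent $2/3$ in (a) is known [19], [20], and we do not prove that it is optimal. What changes is the dependence on the network and the budgets. Let $w_i=\max_oG^2/(2m_i^2\rho_{o,i})$. Taking $c=(\sqrt{w_i})_i$ and coordinate vectors $u_a$ in (1) gives $\vartheta(H,w)\le\sum_iw_i$. The right side is the kind of sum that appears in [2], [3]. By Corollary 1, the ratio can be as large as $n$.

## VI. Comparison with Existing Methods

### A. Baselines

**Additive noise.** Call a protocol *additive* if $\hat S-S=\sum_i\eta_i$, where $\eta_i\sim\mathcal N(0,v_iI_d)$ is determined by the coins of node $i$. Its messages may be arbitrary. Exact averaging with local Gaussian noise and any canceling masks has this form.

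**Proposition 1.** *An additive protocol that is private with slack $0$ satisfies $\sum_{i\in A}v_i\ge w_a$ for every hidden set $a=(o,A)$. The same holds in the limit $\beta\to0$.*

*Proof.* See Appendix D. ∎

The variance of an additive protocol is therefore at least the value of a fractional hitting set problem.

**Secure committees.** A stronger baseline uses general secure computation [10] to generate one noise term for each pairwise intersecting family of hidden sets. Optimizing the variances of these terms gives the weighted fractional clique cover number of $H$.

**Packing.** The analogue of the lower bound in [5] is the largest total weight of pairwise disjoint hidden sets. It is at most $\vartheta(H,w)$ by Bessel's inequality.

### B. Trust Graphs

In the model of [5], each node $i$ holds one value and trusts its closed neighborhood $N[i]$ in a graph $\mathcal T$. All pairs of nodes have private links. The joint view of $V\setminus N[i]$, together with the output, must be private with respect to the value of node $i$. The hidden sets are the sets $N[i]$, so $H$ is the square $\mathcal T^2$, which joins nodes at distance at most two. Below, $\vartheta$ without weights means unit weights.

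**Corollary 2.** *For $0<\epsilon\le1$ and $0<\delta\le1/2$, the optimal mean squared error for summing bits under $(\epsilon,\delta)$-DP on a trust graph $\mathcal T$ lies between*

$$\frac{1-\delta}{2(1+e^\epsilon)}\,\vartheta(\mathcal T^2)\qquad\text{and}\qquad O\Big(\frac{\ln(1/\delta)}{\epsilon^2}\Big)\,\vartheta(\mathcal T^2).$$

*There are trust graphs on $n$ nodes with packing number $O(\log n)$, with $\vartheta(\mathcal T^2)=\Theta(n^{1/4})$, and with fractional domination number $\Omega(\sqrt n)$.*

*Proof.* See Appendix D. ∎

For constant $\epsilon$, this determines the error on every trust graph up to a factor $O(\ln(1/\delta))$. The lower bound also applies to pure DP.

### C. Effect of the Threat Model

**Table II. Variance per coordinate, with unit weights**

| Setting | Packing | **Optimum** | Secure committees | Additive noise |
|---|---|---|---|---|
| One observer taps every link | $n$ | $n$ | $n$ | $n$ |
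| Complete network, any $t<n/2$ collude | $1$ | $1$ | $1$ | $\frac n{n-t}$ |
| Complete network, any $t\ge n/2$ collude | $\lfloor\frac n{n-t}\rfloor$ | $\frac n{n-t}$ | $\frac n{n-t}$ | $\frac n{n-t}$ |
| Directed 5-ring, three consecutive nodes collude | $2$ | $\sqrt5$ | $5/2$ | $5/2$ |
| Trust graphs of Corollary 2 | $O(\log n)$ | $\Theta(n^{1/4})$ | $\Omega(\sqrt n/\log n)$ | $\Omega(\sqrt n)$ |

In the first row $H$ has no edges, so independent noise at every node is optimal.

The next two rows use point-to-point links, and the hidden sets are all sets of size $n-t$. For $n/2\le t<n$, the graph $H$ is the complement of a Kneser graph. Lovász [15] shows that this Kneser graph has $\vartheta=\binom{n-1}{n-t-1}$, and that $\vartheta(F)\vartheta(\bar F)=|F|$ for vertex-transitive $F$. Together these give the entry.

In the fourth row $H$ is a pentagon. Take $Q=I+s\,\mathrm{Adj}(H)$ with $s$ increasing to $(\sqrt5-1)/2$. The variance is $5/(1+2s)$, which tends to $\sqrt5$, the value of $\vartheta$ found in [15].

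## VII. Conclusion

The noise needed for private aggregation on a time-varying directed network is the weighted Lovász number of the intersection graph of its hidden sets. The same number governs strongly convex private learning. Attaining it requires, in general, noise that is not a sum of independent local Gaussian terms.

Three questions remain open. The first is whether $\vartheta(H,w)$ can be approached with polynomial communication. The second is what changes when nodes deviate from the protocol, or when pure DP is required. The third is the optimal error of biased protocols when $d$ exceeds $m_i^2\rho_{o,i}$, where it can help to discard some nodes' data.

## Appendix A. Proof of Theorem 1

*Accuracy.* By (2) and Lemma 3(i), the noise is symmetric and independent of the data. Let $p_R$ be the mass that $\mathcal N(0,Q^{-1})$ gives to $[-R,R]^{|H|}$. Each coordinate of the noise has second moment at most $\sigma^\top Q^{-1}\sigma/p_R$. Since $p_R\to1$ as $R\to\infty$, Lemma 2 gives the error bound.

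*Reduction to one noisy sum.* Fix $o$ and $i$ with $\rho=\rho_{o,i}<\infty$. Let $a=(o,A)$ be the hidden set containing $i$, and put $U=S_A+\sigma_a\mathbf k_a$.

For $j\notin A$, the message $y_j$ is a function of $W_a$ and $D_j$. By Lemma 3(ii), given $(W_a,U)$, the tuple $(y_j)_{j\in A}$ is uniform subject to its sum. That sum is $U$ plus a function of $W_a$, modulo $M$. Hence the view of $o$ is obtained from $(W_a,U)$ by a random map that does not depend on $D_i$. It suffices to prove closeness for $(W_a,U)$.

*Comparison of the two laws.* Take $i$-adjacent inputs with sums $S_A$ and $S_A'$, and put $\Delta=(S_A'-S_A)/\sigma_a$. Then

$$\|\Delta\|^2\le\frac{G^2}{m_i^2w_a}\le2\rho .$$

Let $\mathcal B=[-R,R]^d$. The law of $W_a$ is the same for both inputs. Given $W_a$, the two laws of $(U-S_A)/\sigma_a$ are $\mathcal N(\nu_a,I)$ conditioned on $\mathcal B$, and $\mathcal N(\nu_a+\Delta,I)$ conditioned on $\mathcal B+\Delta$.

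Condition both further on the box $\mathcal C=\mathcal B\cap(\mathcal B+\Delta)$. They become the members $t=0$ and $t=1$ of the family

$$P_t(du)=\exp\big(t\langle\Delta,u\rangle-\tfrac12\|u-\nu_a\|^2-\Lambda(t)\big)\,\mathbf 1_{\mathcal C}(u)\,du,$$

where $\Lambda(t)$ normalizes the density. Under $P_t$, the coordinates are independent unit-variance normals conditioned on intervals. Each therefore has variance at most $1$, so $\Lambda''(t)=\operatorname{Var}\langle\Delta,u\rangle\le2\rho$. For $\alpha>1$,

$$D_\alpha(P_1\|P_0)=\frac{\Lambda(\alpha)-\alpha\Lambda(1)+(\alpha-1)\Lambda(0)}{\alpha-1}\le\frac\alpha2\sup_t\Lambda''(t)\le\alpha\rho .$$

The other direction is symmetric, and $\alpha=1$ follows by taking a limit.

*The slack.* As $R\to\infty$, the retained trials converge in total variation to a fixed Gaussian law. So the event $\Omega=\{\|\nu_a\|_\infty\le R/2\}$, which is determined by $W_a$, has probability at least $1-\beta/2$ for large $R$. On $\Omega$, both conditional laws give $\mathcal C$ mass at least $1-\beta/2$ for large $R$, uniformly in $\nu_a$ and $\Delta$.

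For $s=0,1$, define $P_s'$ by drawing $W_a$ conditioned on $\Omega$ and then drawing $u$ from $P_s$. The two true joint laws dominate $(1-\beta)P_0'$ and $(1-\beta)P_1'$ respectively. The measures $P_0'$ and $P_1'$ have the same marginal on $W_a$, so their Rényi divergences are at most $\alpha\rho$. There are finitely many pairs $(o,i)$, so one value of $R$ works for all of them. ∎

## Appendix B. Proof of Theorem 2

We may assume $\mathrm{err}<\infty$. Throughout this appendix, the datasets are random and independent across nodes.

For $A\subseteq V$, let $Z_A$ denote the data and coins of the nodes in $A$. Let $\Pi_A$ list, in time order, the messages on transmissions with participants both inside and outside $A$, followed by $\hat S$. Let $\mathcal F_A$ be the σ-field generated by $Z_{V\setminus A}$ and $\Pi_A$.

**Lemma 4.**

*(i) $Z_A$ and $Z_{V\setminus A}$ are independent given $\Pi_A$.*

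*(ii) If $A\cap B=\emptyset$, then $Z_B$ and $\Pi_B$ are $\mathcal F_A$-measurable.*

*(iii) If $(o,A)$ is a hidden set, then $\Pi_A$ is part of the view of $o$.*

*Proof.* Each side of the cut can reconstruct its internal messages from its own data, its own coins and the earlier entries of $\Pi_A$. So each entry of $\Pi_A$ is a function of the earlier entries and of just one of $Z_A$ and $Z_{V\setminus A}$. Revealing such a function preserves conditional independence, and (i) follows by induction.

A transmission in $\Pi_B$ has a participant outside $A$. It therefore appears in $\Pi_A$ or is internal to $V\setminus A$, which gives (ii).

The participants of a transmission that $o$ does not tap all lie in one component. So $o$ taps every transmission that crosses the cut, which gives (iii). ∎

The next lemma turns a bound for single nodes into a bound for the network. Write $D_{-i}$ for all datasets other than $D_i$.

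**Lemma 5.** *Suppose that each hidden set $a=(o,A)$ contains a node $i$ with*

$$\mathbb E\big\|g_i-\mathbb E[g_i\mid\Pi_A,D_{-i}]\big\|^2\ge r_a>0 .$$

*Then $\mathrm{err}\ge\vartheta(H,r)$.*

*Proof.* Work in the Hilbert space of square-integrable random vectors. Put

$$N=S-\hat S,\qquad N_a=S_A-\mathbb E[S_A\mid\Pi_A].$$

By Lemma 4(i), $\mathbb E[N_a\mid\mathcal F_A]=0$. So $N_a$ is orthogonal to every $\mathcal F_A$-measurable vector. We use this twice.

First, if $b=(o',B)$ and $A\cap B=\emptyset$, then $N_b$ is $\mathcal F_A$-measurable by Lemma 4(ii). Hence $\langle N_a,N_b\rangle=0$.

Second, $N-N_a=S_{V\setminus A}+\mathbb E[S_A\mid\Pi_A]-\hat S$ is $\mathcal F_A$-measurable. Hence $\langle N,N_a\rangle=\|N_a\|^2$.

Conditioning additionally on $D_{-i}$ can only reduce the prediction error for $S_A$, so $\|N_a\|^2\ge r_a$. Thus $c=N$ and $u_a=N_a/\|N_a\|$ satisfy (1) with weights $r$. Finally, $\|N\|^2\le\mathrm{err}$. ∎

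For a node with $m$ records, we use the following prior with parameter $\lambda$. Put $\kappa=(1/\lambda-1)/2$. Draw $p\in[-1,1]^d$ with independent coordinates such that $(1+p_l)/2\sim\mathrm{Beta}(\kappa,\kappa)$. Given $p$, draw $\zeta_1,\dots,\zeta_m\in\{\pm1\}^d$ independently, with independent coordinates and mean $p$. The records are $G\zeta_j/\sqrt d$, and $g$ is their average.

**Lemma 6.** *Let $\hat g$ be an estimator whose laws on adjacent datasets are $(\rho,\beta)$-close. Put $\rho'=\rho+2\beta d$, $s=\sqrt{d/(2m^2\rho')}$, and $e^2=\mathbb E\|\hat g-g\|^2/G^2$. Then*

$$e\ge s\,\frac{1-\lambda-2\rho'/d}{1+s/\sqrt\lambda}.$$

*Proof.* Let $Y=\sqrt d\,\hat g/G$ and $\bar\zeta=\frac1m\sum_j\zeta_j$, so that $\mathbb E\|Y-\bar\zeta\|^2=de^2$. We bound

$$\Phi=\sum_{j=1}^m\mathbb E\langle Y,\zeta_j-p\rangle$$

from both sides.

*Lower bound on $\Phi$.* The Beta prior gives

$$\mathbb E[p\mid\zeta]=\frac{m\bar\zeta}{m+2\kappa},\qquad v:=\mathbb E\bar\zeta_l^2=\frac{m+2\kappa}{m(2\kappa+1)}\ge\lambda .$$

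Since $Y$ and $p$ are independent given $\zeta$,

$$\Phi=\frac{1-\lambda}{v}\,\mathbb E\langle Y,\bar\zeta\rangle\ge\frac{1-\lambda}{v}\,(dv-de\sqrt v)\ge d\Big(1-\lambda-\frac e{\sqrt\lambda}\Big). \tag{4}$$

*Information about one record.* Fix $j$ and condition on $\mathcal H=(p,(\zeta_{j'})_{j'\neq j})$. Let $P_\zeta$ be the law of $Y$ when $\zeta_j=\zeta$, and let $P_0$ be its law when record $j$ is zero.

By closeness, $P_\zeta=(1-\beta)P_\zeta'+\beta P_\zeta''$, where $P_\zeta'$ is within KL divergence $\rho$ of a probability measure bounded by $P_0/(1-\beta)$. Hence $\mathrm{KL}(P_\zeta'\|P_0)\le\rho-\ln(1-\beta)$. Reveal which mixture component was used, which is independent of $\zeta_j$. This gives

$$I(\zeta_j;Y\mid\mathcal H)\le(1-\beta)\big(\rho-\ln(1-\beta)\big)+\beta d\ln2\le\rho'.$$

Put $X=\mathbb E[\zeta_j-p\mid Y,\mathcal H]$. Given $\mathcal H$, the prior of $\zeta_j$ is a product measure. The KL divergence of the posterior from this prior is at least the sum of the marginal divergences, which is at least $\|X\|^2/2$ by Pinsker's inequality. Therefore $\mathbb E\|X\|^2\le2\rho'$.

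*Upper bound on $\Phi$.* We have $\mathbb E[X\mid\mathcal H]=0$, and $\bar\zeta-(\zeta_j-p)/m$ is a function of $\mathcal H$. Thus

$$\mathbb E\langle Y,\zeta_j-p\rangle=\mathbb E\langle Y-\bar\zeta,X\rangle+\frac{\mathbb E\|X\|^2}{m}\le e\sqrt{2\rho'd}+\frac{2\rho'}m .$$

Summing over $j$ gives $\Phi\le de/s+2\rho'$. Combining this with (4) proves the lemma. ∎

*Proof of Theorem 2(a).* Give every node the prior above, independently. For $a=(o,A)$, let $i\in A$ attain $w_a$, and write $\rho=\rho_{o,i}$. For each fixed $D_{-i}$, the estimator $\mathbb E[g_i\mid\Pi_A,D_{-i}]$ is a post-processing of the view of $o$, by Lemma 4(iii). So Lemma 6 applies to it.

By (3), we have $\rho'\le(1+\lambda)\rho$, $2\rho'/d\le\lambda$ and $s/\sqrt\lambda\le\lambda$. The mean squared error of the estimator is therefore at least

$$\frac{dG^2}{2m_i^2\rho}\cdot\frac{(1-2\lambda)^2}{(1+\lambda)^3}\ge(1-7\lambda)\,d\,w_a .$$

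Lemma 5 completes the proof. ∎

*Proof of Theorem 2(b).* Fix a coordinate $l$ and put $q=\sqrt\beta$. Let $\chi_1,\dots,\chi_n$ be independent Bernoulli variables with mean $q$. The first record of node $i$ is $\chi_iG$ times the $l$-th coordinate vector, and all other records are zero.

For $a=(o,A)$, let $i\in A$ attain $w_a$. Put

$$s_i=\frac{\chi_i-q}{q(1-q)},\qquad X_a=\mathbb E[s_i\mid\Pi_A]=\mathbb E[s_i\mid\mathcal F_A].$$

Suppose that $b$ is disjoint from $a$ and has chosen node $j$. Applying Lemma 4(ii) in both directions gives

$$\mathbb E[X_aX_b]=\mathbb E[s_iX_b]=\mathbb E[s_is_j]=0 .$$

Since $\hat S$ is part of $\Pi_A$ and is unbiased, $\mathbb E[\hat S_lX_a]=\mathbb E[S_ls_i]=G/m_i$.

Let $P_0$ and $P_1$ be the laws of $\Pi_A$ given $\chi_i=0$ and $\chi_i=1$. Then

$$\mathbb EX_a^2=\int\frac{(dP_1-dP_0)^2}{q\,dP_1+(1-q)\,dP_0}\le\frac{e^{2\rho_{o,i}}-1}{1-q}+\frac{\beta}{q(1-q)} .$$

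To see the inequality, note that the integral is jointly convex in $(P_0,P_1)$. We may therefore fix the other datasets and split both laws as in Definition 1. The main parts contribute at most their $\chi^2$-divergence divided by $1-q$, and the Rényi bound of order $2$ controls this. The remaining parts have weight $\beta$, and for any pair of laws the integral is at most $\operatorname{Var}s_i=1/(q(1-q))$.

Now use $c=\hat S_l$ and $u_a=X_a/\|X_a\|$ in (1). Since $x/(e^x-1)$ is decreasing,

$$\mathbb E\hat S_l^2\ge\Big(\frac{2\bar\rho}{e^{2\bar\rho}-1}-o(1)\Big)\vartheta(H,w).$$

Let $\mathbb E_0$ denote expectation on the all-zero input. The input is nonzero with probability at most $nq$, so

$$\mathbb E\hat S_l^2\le\mathbb E_0\hat S_l^2+nq\,(\mathrm{err}+n^2G^2).$$

Sum over $l$, use $\sum_l\mathbb E_0\hat S_l^2\le\mathrm{err}$, and let $\beta\to0$. ∎

## Appendix C. Proof of Theorem 3

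Each of the $T$ calls to ThetaSum below uses its own pads and has slack $\beta/T$. Its query is determined by earlier public outputs. Privacy therefore follows from adaptive composition, provided the fractions of the budgets used by the calls sum to at most one. The noises of different calls are independent and have mean zero.

*(a)* Put

$$E=\Big\lceil\Big(\frac{LF_0}{G\gamma}\Big)^{2/3}\Big\rceil,\qquad \tau=\Big\lceil\frac G\gamma\Big\rceil,\qquad \eta=\frac{G}{L\tau},\qquad T=E\tau .$$

For $t=0,\dots,T-1$, the nodes update an estimate $v^t$ of $\nabla(f-\psi)(x^t)$, using $\xi=1/2$.

- If $\tau$ divides $t$, they aggregate the vectors $\nabla\ell(x^t;z_{ij})$ with a fraction $1/(2E)$ of every budget, and set $v^t=\hat S/n$.
- Otherwise, they aggregate $\nabla\ell(x^t;z_{ij})-\nabla\ell(x^{t-1};z_{ij})$ with a fraction $1/(2E\tau)$, and set $v^t=v^{t-1}+\hat S/n$. These differences have norm at most $L\eta=G/\tau$.

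They then take a step of length $\eta$ in the direction of $-(v^t+\nabla\psi(x^t))$, staying in place if this vector is zero. The output $\hat x$ is uniform among $x^0,\dots,x^{T-1}$. The budget fractions sum to at most one.

By Theorem 1 and the homogeneity of $\vartheta$, a call of the first kind contributes mean squared error at most $4E\gamma^2$ to $v^t$. A call of the second kind contributes at most $4E\gamma^2/\tau$. So the estimation error $e^t$ satisfies $\mathbb E\|e^t\|^2\le8E\gamma^2$.

Since $f$ is $2L$-smooth,

$$f(x^{t+1})\le f(x^t)-\eta\|\nabla f(x^t)\|+2\eta\|e^t\|+L\eta^2 .$$

Summing over $t$ and dividing by $\eta T$ gives

$$\mathbb E\|\nabla f(\hat x)\|\le\frac{LF_0}{GE}+6\sqrt E\,\gamma+\frac G\tau .$$

The choices of $E$ and $\tau$ give the claim.

*(b)* Projected stochastic gradient descent with weighted averaging has expected excess loss at most $2B^2/(\mu(T+1))$ after $T$ steps, when its gradient estimates are unbiased with second moment at most $B^2$ [22]. Using a fraction $1/T$ of every budget per step gives $B^2\le4G^2+(1+2\xi)T\gamma^2$. Take $\xi=1/8$ and $T\ge16G^2/\gamma^2$.

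For the lower bound, let $\psi(x)=\mu\|x\|^2/2$ and $\ell(x;z)=-\langle x,z\rangle$ with $\|z\|\le G$, on the ball of radius $G/\mu$. The excess loss of $\hat x$ is exactly $\|n\mu\hat x-S\|^2/(2\mu n^2)$. Apply Theorem 2(a) to $\hat S=n\mu\hat x$. ∎

## Appendix D. Proofs of Proposition 1 and Corollary 2

*Proof of Proposition 1.* Fix $a=(o,A)$ and let $i$ attain $w_a$. Take $i$-adjacent inputs whose sums differ by a vector of norm $G/m_i$. Apply Lemma 4(i) to the uniform prior on these two inputs. It shows that $Z_{V\setminus A}$ can be sampled from $\Pi_A$ by the same random map under both inputs. Therefore

$$\hat S-\sum_{j\notin A}(g_j+\eta_j)=S_A+\sum_{j\in A}\eta_j$$

has the law of a post-processing of the view of $o$.

The two laws of this vector are Gaussian, with KL divergence $G^2/(2m_i^2\sum_{j\in A}v_j)$. This must be at most $\rho_{o,i}$, which is the claim. The limit $\beta\to0$ follows from lower semicontinuity of the KL divergence. ∎

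*Proof of Corollary 2.* For the upper bound, apply Theorem 1 with $d=m_i=G=1$, $\beta=\delta/2$ and $\rho=\epsilon^2/(9\ln(2/\delta))$.

For the lower bound, take independent uniform bits. Any guess of a uniform bit from an $(\epsilon,\delta)$-DP view is wrong with probability at least $(1-\delta)/(1+e^\epsilon)$. Since $p(1-p)\ge\frac12\min(p,1-p)$, the expected posterior variance is at least half of this. Now apply Lemma 5.

For the example, let $F$ be a uniformly random graph on $N$ vertices. With high probability it has $\Theta(N^2)$ edges and no isolated vertex, its clique and independence numbers are $O(\log N)$, and $\vartheta(F)=\Theta(\sqrt N)$ [23].

Let $\mathcal T$ have one node for each vertex of $F$ and one for each edge of $F$, so that $n=\Theta(N^2)$. Join all edge nodes to one another, and join each edge node to its two endpoints. For distinct vertex nodes $u,v$, the sets $N[u]$ and $N[v]$ intersect exactly when $uv$ is an edge of $F$. The neighborhood of an edge node intersects every other neighborhood.

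Thus $\mathcal T^2$ is $F$ together with vertices adjacent to everything. These extra vertices do not change the independence number. They do not change $\vartheta$ either, since they can be assigned the vector $c/\|c\|$ in (1). So the packing number is $O(\log n)$ and $\vartheta(\mathcal T^2)=\Theta(n^{1/4})$.

Each node lies in the neighborhoods of at most two vertex nodes, so the fractional domination number is at least $N/2$. Each clique of $\mathcal T^2$ contains $O(\log N)$ vertex nodes, so the fractional clique cover number is $\Omega(N/\log N)$, as stated in Table II. ∎

## References

[1] M. Assran, N. Loizou, N. Ballas, and M. Rabbat, "Stochastic gradient push for distributed deep learning," *ICML*, 2019.

[2] Z. Zhu, Y. Huang, X. Wang, and J. Xu, "PrivSGP-VR: Differentially private variance-reduced stochastic gradient push with tight utility bounds," *IJCAI*, 2024.

[3] X. Wu, T. Liu, X. Wang, M. Yang, and J. Yu, "ADP-VRSGP: Decentralized learning with adaptive differential privacy via variance-reduced stochastic gradient push," arXiv:2510.20157, 2025.

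[4] Y. Zhou, K. Xue, and E. Chen, "Differentially private decentralized nonconvex optimization over time-varying directed networks with partial communication," arXiv:2602.11544, 2026.

[5] B. Ghazi, R. Kumar, P. Manurangsi, and S. Wang, "Differential privacy on trust graphs," *ITCS*, 2025.

[6] E. Cyffers, M. Even, A. Bellet, and L. Massoulié, "Muffliato: Peer-to-peer privacy amplification for decentralized optimization and averaging," *NeurIPS*, 2022.

[7] C. Sabater, A. Bellet, and J. Ramon, "An accurate, scalable and verifiable protocol for federated differentially private averaging," *Machine Learning*, 2022.

[8] Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, and R. Guerraoui, "The privacy power of correlated noise in decentralized learning," *ICML*, 2024.

[9] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," *EUROCRYPT*, 2006.

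[10] M. Hirt and U. Maurer, "Player simulation and general adversary structures in perfect multiparty computation," *J. Cryptology*, 2000.

[11] B. Chor and E. Kushilevitz, "A communication-privacy tradeoff for modular addition," *Inf. Process. Lett.*, 1993.

[12] M. Franklin and M. Yung, "Secure hypergraphs: Privacy from partial broadcast," *STOC*, 1995.

[13] A. Beimel, K. Nissim, and E. Omri, "Distributed private data analysis: On simultaneously solving how and what," *CRYPTO*, 2008; arXiv:1103.2626.

[14] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," *FOCS*, 2010.

[15] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, 1979.

[16] M. Grötschel, L. Lovász, and A. Schrijver, "The ellipsoid method and its consequences in combinatorial optimization," *Combinatorica*, 1981.

[17] T. Steinke and J. Ullman, "Tight lower bounds for differentially private selection," *FOCS*, 2017.

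[18] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[19] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," *ICML*, 2023.

[20] A. Lowy, A. Ghafelebashi, and M. Razaviyayn, "Private non-convex federated learning without a trusted server," *AISTATS*, 2023.

[21] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[22] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method," arXiv:1212.2002, 2012.

[23] F. Juhász, "The asymptotic behaviour of Lovász' $\vartheta$ function for random graphs," *Combinatorica*, 1982.
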